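# Size-Restricted Fitting for $\mathcal{ALC}$ and Its Fragments Is Hard to Approximate within $n^{1-\varepsilon}$, Even with Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Size-restricted fitting asks whether a concept of size at most $k$ separates given positive and negative examples. Funk, Jung, and Voellmer proved it NP-complete for every syntactic fragment of $\mathcal{ALC}$ with a quantifier. We strengthen this to a gap theorem. For each such fragment, given one positive and one negative example with $n$ elements, it is NP-hard to tell whether some fitting concept has size at most $n^\varepsilon$ or every fitting concept has at least $n^{1-\varepsilon}$ *distinct subconcepts*. For $\mathcal{ALC}$, the exponent is optimal, one role name without any concept names suffices, and the bound survives inverse roles and number restrictions. We also determine the fragments and signatures for which the gap occurs.

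## 1 Introduction

A description logic concept that holds at some given elements of a database and fails at others can serve as a query, a definition, or an explanation. In all three uses it should be short. *Bounded fitting* finds a shortest such concept by trying size bounds in increasing order [6, 11]. Each round solves an instance of *size-restricted fitting*.

Funk, Jung, and Voellmer [11] studied this problem for the fragments $\mathcal L(O)$ of $\mathcal{ALC}$ given by a set $O\subseteq\{\neg,\sqcap,\sqcup,\exists,\forall\}$ of constructors. Their main theorem says that it is NP-complete whenever $O$ contains a quantifier. The lower bound uses one positive and one negative example, two role names, and one concept name. They later extended it to $\mathcal{ALCQI}$ with feature comparisons [12]. Martens and Groote [17] had shown NP-hardness of finding smallest distinguishing Hennessy–Milner formulas, also when subformulas may be shared.

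These theorems concern the exact optimum. In this paper, we ask how close to the optimum one can get in polynomial time, a question raised for temporal logics in [4]. For some weak fragments, even the existence of a fitting is NP-hard [11]. That argument is unavailable for $\mathcal{ALC}$, and for $\mathcal{EL}=\mathcal L(\{\exists,\sqcap\})$ with two examples, where existence is tractable. For Boolean formulas, strong inapproximability is known under cryptographic assumptions, with unboundedly many variables and examples [16].

The representation of the output matters. Syntax trees of fitting concepts may have to be exponentially large [10]. If repeated subconcepts are stored only once, partition refinement finds a fitting $\mathcal{ALC}$ concept in polynomial time [8, 18]. We therefore prove lower bounds on the number of distinct subconcepts. They apply to both representations.

We make three contributions. First, for every fragment covered by [11], and with two examples, it is NP-hard to distinguish size at most $n^\varepsilon$ from at least $n^{1-\varepsilon}$ distinct subconcepts. Here $n$ is the number of domain elements. For $\mathcal{ALC}$ this is optimal, since $5n$ distinct subconcepts always suffice.

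Second, we obtain a dichotomy. For every such fragment and every fixed signature with a role name, the two-example problem either has this gap or is solvable in polynomial time.

Finally, for fragments that can express both quantifiers, the lower bound holds over a single role name and against all $\mathcal{ALCQI}$ concepts, with numbers in unary as in [12]. A polynomial gap remains for $\mathcal{ALC}$ when the examples are two unlabeled trees.

## 2 Preliminaries

$\mathcal{ALC}$ concepts are built from $\top$, $\bot$, and concept names using $\neg$, $\sqcap$, $\sqcup$, and the restrictions $\exists r.C$ and $\forall r.C$ for role names $r$. They have the usual extensions $C^{\mathcal I}\subseteq\Delta^{\mathcal I}$ in interpretations $\mathcal I$. The fragment $\mathcal L(O)$ allows only the constructors in $O$; the constants $\top,\bot$ are always available. $\mathcal{ALCQ}$ adds the restrictions $({\ge}\,j\ r.C)$ and $({\le}\,j\ r.C)$, and $\mathcal{ALCQI}$ also allows inverse roles $r^-$ in all restrictions.

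The *size* of an $\mathcal{ALC}$ concept counts the nodes of its syntax tree. The *dag-size* $\mathrm{dag}(C)$ counts the distinct subconcepts of $C$, where a number restriction with number $j$ counts $j+1$ times.

*Example 1.* Let $C_0=A$ and $C_{i+1}=\exists r.C_i\sqcap\exists s.C_i$. Then $C_i$ has size $2^{i+2}-3$ and dag-size $3i+1$. ⊣

An *instance* consists of a finite interpretation $\mathcal I$ and sets $P,N\subseteq\Delta^{\mathcal I}$ of positive and negative examples. We always write $n=|\Delta^{\mathcal I}|$. A concept $C$ *fits* if $P\subseteq C^{\mathcal I}$ and $N\cap C^{\mathcal I}=\emptyset$. A *pair instance* has $|P|=|N|=1$. A *signature* $\Sigma$ is a finite set of concept and role names, and an instance is *over* $\Sigma$ if all other names have empty extensions.

*Size-restricted fitting for $\mathcal L$* asks, given an instance and $k$ in unary, whether an $\mathcal L$ concept of size at most $k$ fits. For $0<\varepsilon<1/2$, we study the following promise version.

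> **Problem:** $\mathrm{Gap}_\varepsilon(\mathcal L,\mathcal L')$
>
> *Given:* An instance $\mathcal I,P,N$.
>
> *Yes:* Some $\mathcal L$ concept of size at most $n^\varepsilon$ fits.
>
> *No:* Every fitting $\mathcal L'$ concept has dag-size at least $n^{1-\varepsilon}$.

On instances over $\Sigma$, other names are useless in $\mathcal L(O)$ concepts. For $A,s\notin\Sigma$, we can replace $A$ and $\exists s.D$ by $\bot$, and $\forall s.D$ by $\top$, without increasing either measure.

The *dual* of a concept exchanges $\top$ with $\bot$, $\sqcap$ with $\sqcup$, and $\exists$ with $\forall$. The dual of an instance over $\Sigma$ exchanges $P$ with $N$ and complements the concept names in $\Sigma$.

**Lemma 1 ([11, Lemma 1]).** *An $\mathcal{ALC}$ concept over $\Sigma$ fits an instance over $\Sigma$ if and only if its dual fits the dual instance.*

Dualization preserves size, dag-size, and $n$. Constants hidden in $\mathcal O(\cdot)$ never depend on the parameter $d$ used below.

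## 3 Approximability of Size-Restricted Fitting

Let $O$ contain $\exists$ or $\forall$, and let $\Sigma$ contain a role name. We call $(O,\Sigma)$ *tame* if all of the following hold:

- $\Sigma$ contains exactly one role name;
- $O$ contains exactly one of $\exists,\forall,\neg$;
- if $\Sigma$ contains a concept name, then $O\subseteq\{\exists,\sqcup\}$ or $O\subseteq\{\forall,\sqcap\}$.

Our main result is that tameness separates the easy cases from the inapproximable ones.

**Theorem 1.** *Let $O$ contain $\exists$ or $\forall$, and let $\Sigma$ be a fixed signature with a role name.*

1. *If $(O,\Sigma)$ is not tame, then for every $\varepsilon$, $\mathrm{Gap}_\varepsilon(\mathcal L(O),\mathcal L(O))$ is NP-hard on pair instances over $\Sigma$.*
2. *If $(O,\Sigma)$ is tame, then size-restricted fitting for $\mathcal L(O)$ is in PTime on pair instances over $\Sigma$. On arbitrary instances over $\Sigma$, a fitting of size $\mathcal O(k)$ can be computed in polynomial time whenever one of size at most $k$ exists.*

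A signature with two role names is never tame. Thus Point 1, with $k=\lfloor n^\varepsilon\rfloor$, contains the lower bound of [11].

Point 2 is elementary and proved in Appendix A. For Point 1 we give two reductions.

**Proposition 1.** *If $O$ contains at least two of $\exists,\forall,\neg$, then for every $\varepsilon$, $\mathrm{Gap}_\varepsilon(\mathcal L(O),\mathcal{ALCQI})$ is NP-hard on pair instances over $\{r\}$.*

**Proposition 2.** *Let $\mathcal L^+=\mathcal L(\{\exists,\sqcap,\sqcup\})$. For every $\varepsilon$, on pair instances, $\mathrm{Gap}_\varepsilon(\mathcal L(\{\exists\}),\mathcal L^+)$ is NP-hard over $\{r,s\}$, and $\mathrm{Gap}_\varepsilon(\mathcal{EL},\mathcal L^+)$ is NP-hard over $\{r,A\}$.*

Together they give Point 1. If Proposition 1 does not apply, then by Lemma 1 we may assume $O\subseteq\{\exists,\sqcap,\sqcup\}$. As $(O,\Sigma)$ is not tame, either $\Sigma$ has two role names, or $\sqcap\in O$ and $\Sigma$ has a concept name. These are the two cases of Proposition 2.

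### 3.1 Filters

Like the reduction in [11], ours encode sets by decorated paths. Fix $\ell\ge1$ and write $[\ell]=\{1,\dots,\ell\}$. For $Z\subseteq[\ell]$, a *$Z$-filter* is an $r$-path $e_0,\dots,e_\ell$ with *entry* $e_0$ and *exit* $e_\ell$, decorated in one of three ways.

| Type | Decoration, for $i\in[\ell]$ | Test applied to $D$ |
|---|---|---|
| 1 | an $s$-edge from $e_{i-1}$ to $e_i$ if $i\notin Z$ | $\exists s.D$ |
| 2 | $A$ holds at $e_i$ if $i\notin Z$ | $\exists r.(A\sqcap D)$ |
| 3 | an $r$-edge from $e_{i-1}$ to a fixed element $z$ if $i\in Z$ | $\forall r.D$ |

There are no other labels, and $e_0,\dots,e_{\ell-1}$ have no other outgoing edges. For $W\subseteq[\ell]$, let $K_W[D]=\theta_1(\cdots\theta_\ell(D)\cdots)$, where $\theta_i$ prefixes $\exists r$ if $i\in W$ and applies the test otherwise. The test at position $i$ blocks exactly when $i\in Z$. Hence
$$e_0\in K_W[D]^{\mathcal I}\quad\Longleftrightarrow\quad Z\subseteq W\ \text{ and }\ e_\ell\in D^{\mathcal I}.\tag{1}$$
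For type 3, this holds provided that $z$ satisfies no subconcept of $K_W[D]$.

### 3.2 Fragments with Both Quantifiers

We reduce from graph coloring in the following form, derived from [9, 19] in Appendix A.

**Lemma 2.** *Fix $d\ge3$. For graphs $G=(V,E)$ with $|V|=c^d$, where $c\ge2$ is a power of two, it is NP-hard to distinguish the following cases:*

*(a) $G$ is $c$-colorable;*

*(b) some $U\subseteq V$ with $|U|\ge c^{d-1}$ contains no independent set of size $c$.*

We take a graph product before reducing, as was done for DNFs and automata in [1, 7]. To obtain only two examples, we use the gadget of Cai, Fürer, and Immerman [5] as a conjunction, as in [3].

*Proof of Proposition 1.* Fix $d$ and let $G$ be as in Lemma 2. Put $\ell=c^{d+1}$ and identify $[\ell]$ with $V\times[c]$.

An *item* is a tuple $t=((v_1,i_1),\dots,(v_d,i_d))\in(V\times[c])^d$. Its *base* is $(v_1,\dots,v_d)$, and $Z_t\subseteq[\ell]$ is the set of its components. Two items *conflict* if, in some coordinate, they have the same color and adjacent vertices. This relation is symmetric and irreflexive.

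Identify $V^d$ with $\{0,1\}^h$, where $h=d^2\log_2c$. The interpretation $\mathcal I$ uses filters of type 3, and all its edges are $r$-edges.

1. The element $z$ starts a path with $2\ell+2$ edges.
2. Each item $t$ has three $Z_t$-filters $F_t^+,F_t^-,F_t^0$. Let $p_t^\pm$ be the exit of $F_t^\pm$, and $q_t$ the entry of $F_t^0$.
3. Both $p_t^+$ and $p_t^-$ have edges to $q_{t'}$ for all $t'$ that conflict with $t$. In addition there is the *private edge* of $t$, from $p_t^+$ to $q_t$.
4. For $x\in V^d$ and each sign $\sigma\in\{+,-\}$, an element $a_x^\sigma$ has edges to the entries of all $F_t^\sigma$ such that $t$ has base $x$.
5. For each binary word $u$ of length less than $h$ and signs $\sigma,\tau$, there are elements $a_u^\sigma$ and $b_u^{\sigma,\tau}$. There is an edge from $a_u^{\sigma\cdot\tau}$ to $b_u^{\sigma,\tau}$, where signs are multiplied, and there are edges from $b_u^{\sigma,\tau}$ to $a_{u0}^\sigma$ and $a_{u1}^\tau$.

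The positive example is $a_\lambda^+$ and the negative example is $a_\lambda^-$, where $\lambda$ is the empty word. The construction takes polynomial time, and $\ell^d\le n\le\mathcal O(\ell^{d+1})$.

**Claim 1.** *In case (a), an $\mathcal L(O)$ concept of size $\mathcal O(\ell)$ fits.*

*Proof of the claim.* Let $f$ be a proper $c$-coloring and $W=\{(v,f(v))\mid v\in V\}$. Call $t$ *selected* if $Z_t\subseteq W$. Every $x\in V^d$ is the base of a selected item, and selected items do not conflict. Define
$$D_1=K_W[\forall r.\bot],\qquad D_2=K_W[\exists r.D_1],\qquad D_3=\exists r.D_2 .$$
Each subconcept of $D_2$ consists of at most $2\ell+2$ quantifiers followed by $\bot$, so it fails at $z$. Thus (1) applies.

The exit of $F_t^0$ has no successors, so $D_1$ holds at $q_t$ exactly if $t$ is selected. For selected $t$, the concept $\exists r.D_1$ therefore holds at $p_t^+$ and fails at $p_t^-$. Hence $D_2$ holds at the entry of $F_t^+$ for selected $t$, and fails at the entry of every $F_t^-$. So $D_3$ holds at $a_x^+$ and fails at $a_x^-$, for all $x\in V^d$.

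Suppose a concept $D$ holds at $a_{u0}^+,a_{u1}^+$ and fails at $a_{u0}^-,a_{u1}^-$. Among the four elements $b_u^{\sigma,\tau}$, only $b_u^{+,+}$ satisfies $\forall r.D$. Thus $\exists r.\forall r.D$ holds at $a_u^+$ and fails at $a_u^-$. It follows that $(\exists r.\forall r.)^hD_3$ fits. Its size is $2h+2\ell+4=\mathcal O(\ell)$. If $O$ lacks a quantifier, expressing it with $\neg$ and the other one at most triples the size. ⊣

**Claim 2.** *In case (b), every fitting $\mathcal{ALCQI}$ concept has dag-size at least $c^{d^2-3d}$.*

*Proof of the claim.* Let $\mathrm{dag}(C)<c^{d^2-3d}$. We find edges whose deletion $C$ does not notice, and after whose deletion the two examples are symmetric.

Let $T$ be the set of items with base in $U^d$. In a conflict-free subset of $T$, the vertices that occur in a given coordinate with a given color are independent. Each coordinate thus takes at most $c^2$ values, and the subset has at most $c^{2d}$ members.

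Consider a restriction $B$ among the subconcepts of $C$. Either $B$ or its negation says "there are at least $j$ $R$-successors in $X$". Here $R$ is a role name or its inverse, $X$ is the extension of the argument of $B$ or its complement, and $j$ is at most the contribution of $B$ to $\mathrm{dag}(C)$. Call $t\in T$ *critical for $B$* if

- $R=r$, $q_t\in X$, and $p_t^+$ has exactly $j$ successors in $X$; or
- $R=r^-$, $p_t^+\in X$, and $q_t$ has exactly $j$ predecessors in $X$.

If $j=0$, no item is critical. Otherwise, let $t,t'$ be conflicting items that are both critical for $B$. In the first case, $q_{t'}$ is a successor of $p_t^+$ in $X$ other than $q_t$. In the second, $p_{t'}^+$ is a predecessor of $q_t$ in $X$ other than $p_t^+$. So each critical item conflicts with at most $j-1$ others. By greedy coloring, the items critical for $B$ split into $j$ conflict-free sets, and there are at most $jc^{2d}$ of them.

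Summing over $B$, at most $\mathrm{dag}(C)\,c^{2d}<c^{d^2-d}\le|U|^d$ items are critical for some restriction. Choose $x\in U^d$ that is the base of none of them. Obtain $\mathcal I_x$ from $\mathcal I$ by deleting the private edges of all items with base $x$.

By induction, every subconcept of $C$ has the same extension in $\mathcal I$ and $\mathcal I_x$. Only restrictions need an argument. For these, $X$ is unchanged by the induction hypothesis. Private edges have distinct sources and distinct targets, so each number of $R$-successors in $X$ drops by at most one. A drop from $j$ to $j-1$ would mean that the deleted edge belongs to a critical item.

Now consider the following permutation of the domain.

- Exchange $F_t^+$ with $F_t^-$, position by position, for all $t$ with base $x$.
- Exchange $a_u^+$ with $a_u^-$ for all prefixes $u$ of $x$, including $\lambda$ and $x$.
- Map $b_u^{\sigma,\tau}$ to $b_u^{-\sigma,\tau}$ if $u0$ is a prefix of $x$, and to $b_u^{\sigma,-\tau}$ if $u1$ is.

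All other elements are fixed. The permutation preserves the edges from Steps 1, 2, and 4. It preserves those from Step 5 because flipping one factor flips the product. In $\mathcal I_x$ it also preserves those from Step 3, since exchanged exits now have the same successors. It is therefore an automorphism of $\mathcal I_x$ that exchanges $a_\lambda^+$ and $a_\lambda^-$. Hence $C$ does not fit. ⊣

We have $c^{d^2}\le n\le c^{d^2+\mathcal O(d)}$. The claims give size at most $n^{\mathcal O(1/d)}$ in case (a), and dag-size at least $n^{1-\mathcal O(1/d)}$ in case (b). A sufficiently large $d$ proves the proposition. ∎

### 3.3 Fragments with One Quantifier

The concept in Claim 1 uses both quantifiers to pass through Step 5. For Proposition 2 we take a different route, through automata.

An *automaton* is a tuple $\mathcal A=(Q,\Gamma,\delta,p_0)$ with finite state set $Q$, finite alphabet $\Gamma$ with $|\Gamma|\ge2$, initial state $p_0$, and a *partial* function $\delta\colon Q\times\Gamma\to2^Q$. An undefined value is different from the value $\emptyset$. The *size* of $\mathcal A$ is $|Q|+|\Gamma|+\sum(1+|\delta(p,\sigma)|)$, summing over the defined values.

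The empty word *refutes* no state. A word $\sigma w$ refutes $p$ if $\delta(p,\sigma)$ is defined and $w$ refutes all its members. By induction, appending letters to a refuting word preserves refutation.

For $\Lambda\subseteq\Gamma$, a set $S\subseteq Q$ is *$\Lambda$-closed* if $\delta(p,\sigma)\cap S\ne\emptyset$ whenever $p\in S$, $\sigma\in\Lambda$, and $\delta(p,\sigma)$ is defined. We call $\mathcal A$ *$K$-robust* if, for every $\Lambda$ with $|\Lambda|<K$, some $\Lambda$-closed set contains $p_0$. Informally, fewer than $K$ different letters cannot stop a run, even if each letter is chosen after seeing the current state.

The next two lemmas are proved in Appendix A. The first creates a gap that is almost as large as the alphabet. The second makes the alphabet almost as large as the automaton.

**Lemma 3.** *Fix $d\ge2$. From an instance of Exact Cover, one can compute in polynomial time a prime $q>d$ and an automaton with $|\Gamma|=q^d$ and $|Q|\le q^{5d+9}$ as follows. If there is an exact cover, a word of length at most $q^2$ refutes $p_0$. Otherwise, the automaton is $q^{d-1}$-robust.*

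**Lemma 4.** *Fix $d\ge2$. From $\mathcal A$, one can compute in polynomial time an automaton $\mathcal A'$ with at least $|\Gamma|^d$ letters and of size $\mathcal O(d|Q|^2|\Gamma|^d)$ as follows. If a word of length $k$ refutes the initial state of $\mathcal A$, then a word of length at most $dk^d$ refutes that of $\mathcal A'$. If $\mathcal A$ is $K$-robust, then $\mathcal A'$ is $K^d$-robust.*

It remains to make each letter cost a subconcept of its own, although the signature is fixed.

**Lemma 5.** *From an automaton $\mathcal A$ of size $M$, one can compute in polynomial time a pair instance over $\{r,s\}$ with $|\Gamma|\le n\le\mathcal O(M\log M)$ such that:*

1. *if a word of length $k$ refutes $p_0$, then an $\mathcal L(\{\exists\})$ concept of size $\mathcal O(k\log M)$ fits;*
2. *if $\mathcal A$ is $K$-robust, then every fitting $\mathcal L^+$ concept has dag-size at least $K$.*

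*The same holds over $\{r,A\}$, with $\mathcal{EL}$ in Point 1.*

*Proof.* We use filters of type 1 or type 2, respectively. Let $\ell=2\lceil\log_2|\Gamma|\rceil$. Choose pairwise incomparable sets $Z_\sigma\subseteq[\ell]$ for $\sigma\in\Gamma$, by taking one of $2i-1,2i$ according to the $i$th bit of a code for $\sigma$.

The *nodes* are an element $u$, elements $u_\sigma$ for $\sigma\in\Gamma$, all states $p$, and all pairs $(p,\sigma)$ at which $\delta$ is defined. A *$\sigma$-link* from node $x$ to node $y$ is an $r$-edge from $x$ to the entry of a $Z_\sigma$-filter $F(\sigma,y)$, whose exit has an $r$-edge to $y$. Links with the same letter and target share their filter. The interpretation has these links:

- a $\sigma$-link from $u$ to $u_\sigma$, and one from $u_\sigma$ to $u$;
- a $\sigma$-link from $p$ to $(p,\sigma)$ if $\delta(p,\sigma)$ is defined, and from $p$ to $u_\sigma$ otherwise;
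- from $(p,\sigma)$, a $\sigma$-link to each $p'\in\delta(p,\sigma)$, and a $\tau$-link to $u$ for each $\tau\neq\sigma$.

There are $\mathcal O(M)$ nodes and filters, which gives the bound on $n$. The positive example is $u$ and the negative example is $p_0$.

For Point 1, let $\langle\sigma\rangle D=\exists r.K_{Z_\sigma}[\exists r.D]$. By (1), a node satisfies this concept exactly if it has a $\sigma$-link to a node that satisfies $D$. So $\langle\sigma\rangle\langle\sigma\rangle D$ holds at $u$ if $D$ does. If $\delta(p,\sigma)$ is defined, it holds at $p$ exactly if $D$ holds at some member of $\delta(p,\sigma)$. Hence, if $\sigma_1\cdots\sigma_k$ refutes $p_0$, then $\langle\sigma_1\rangle\langle\sigma_1\rangle\cdots\langle\sigma_k\rangle\langle\sigma_k\rangle\top$ fits.

For Point 2, let $C\in\mathcal L^+$ with $\mathrm{dag}(C)<K$. Write $g_\sigma$ for the entry of $F(\sigma,u)$. Let $\Lambda$ be the set of letters $\sigma$ such that some subconcept of $C$ holds at $g_\sigma$ and at no other $g_\tau$. Then $|\Lambda|<K$, so there is a $\Lambda$-closed set $S\ni p_0$. Let the relation $\preceq$ consist of

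- the identity;
- $u\preceq p$ and $u_\sigma\preceq(p,\sigma)$, for $p\in S$;
- corresponding positions of $F(\sigma,x)$ and $F(\sigma,y)$, whenever $x\preceq y$ are nodes and both filters exist.

We show by induction that, if $x\preceq y$, then every subconcept of $C$ true at $x$ is true at $y$. Related elements satisfy the same concept names, and $\top,\bot,\sqcap,\sqcup$ are immediate. Except for the pairs $u_\sigma\preceq(p,\sigma)$, each edge from $x$ is matched by an edge from $y$ with the same role and a related target. This settles existential restrictions at all other pairs.

So let a subconcept $\exists r.D$ hold at $u_\sigma$, which means that $D$ holds at $g_\sigma$. If $\sigma\notin\Lambda$, then $D$ also holds at some $g_\tau$ with $\tau\ne\sigma$, and this is a successor of $(p,\sigma)$. If $\sigma\in\Lambda$, choose $p'\in\delta(p,\sigma)\cap S$. The entry $e$ of $F(\sigma,p')$ is a successor of $(p,\sigma)$ with $g_\sigma\preceq e$, so it satisfies $D$ by induction.

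Since $u\preceq p_0$, the concept $C$ does not fit. ∎

*Proof of Proposition 2.* Exact Cover is NP-hard [15]. Apply Lemmas 3 and 4 with the same $d$, and then Lemma 5. The resulting instance has $q^{d^2}\le n\le q^{d^2+\mathcal O(d)}$. If there is an exact cover, a concept of size $q^{\mathcal O(d)}$ fits. Otherwise, every fitting $\mathcal L^+$ concept has dag-size at least $q^{d^2-d}$. A sufficiently large $d$ gives the gap. ∎

## 4 Consequences for Fitting Algorithms

Theorem 1 excludes efficient algorithms even if they may lose an arbitrary polynomial in the size of the best concept.

**Corollary 1.** *Let $(O,\Sigma)$ be not tame, $\gamma\ge1$, and $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $k$ and a pair instance over $\Sigma$ with an $\mathcal L(O)$ fitting of size at most $k$, returns an $\mathcal L(O)$ fitting of dag-size at most $k^\gamma n^{1-\varepsilon}$.*

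*Proof.* Fix a positive rational $\eta\le\varepsilon/(\gamma+2)$. On an instance of $\mathrm{Gap}_\eta$, run the algorithm with $k=\lfloor n^\eta\rfloor$ for its polynomial time bound. Accept if it returns an $\mathcal L(O)$ fitting of dag-size below $n^{1-\eta}$. This can be checked in polynomial time, and it is correct since $k^\gamma n^{1-\varepsilon}\le n^{1-2\eta}$. ∎

For $\mathcal{ALC}$, the exponent cannot be improved. The matching algorithm is standard partition refinement [8, 18]; Appendix B gives the count.

**Proposition 3.** *If some $\mathcal{ALC}$ concept fits an instance, then one of dag-size at most $5n$ can be computed in polynomial time.*

Restricting the examples to trees does not remove the hardness. Neither does promising a very simple fitting while allowing a very expressive output.

**Theorem 2.** *Let $0<\varepsilon<1/6$.*

1. *For pair instances over $\{r\}$ that consist of two trees rooted at the examples, it is NP-hard to distinguish whether an $\mathcal L(\{\exists,\forall\})$ concept of size at most $n^\varepsilon$ fits or every fitting $\mathcal{ALCQ}$ concept has dag-size at least $n^{1/3-\varepsilon}$.*
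2. *With any number of examples, $\mathrm{Gap}_\varepsilon(\mathcal L(\{\exists\}),\mathcal{ALCQI})$ is NP-hard over $\{r,s\}$.*

Both parts adapt the proof of Proposition 1; see Appendix B.

## 5 Conclusion and Future Work

For each fragment of $\mathcal{ALC}$ with a quantifier, NP-hardness of size-restricted fitting extends to a gap between size $n^\varepsilon$ and dag-size $n^{1-\varepsilon}$, already with two examples. Over fixed signatures, the tame cases are the only exceptions.

The optimality statement concerns dag-size in $\mathcal{ALC}$ as a function of the number of elements. Our instances may be dense, so in terms of the number of facts we only obtain the exponent $1/2-\varepsilon$. We leave open the best exponent for that measure and for trees. Our treatment of number restrictions relies on unary coding, and the binary case is open as well.

## A Proofs for Section 3

*Proof of Theorem 1, Point 2.* By Lemma 1, assume $\exists\in O$, and let $r$ be the role name in $\Sigma$. An *atom* is a concept $(\exists r.)^iB$ with $i<k$, where $B$ is $\top$, $\bot$, or a concept name in $\Sigma$. There are $\mathcal O(k)$ atoms, each of size at most $k$.

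If $\Sigma=\{r\}$, the atoms are linearly ordered by subsumption, up to equivalence. By induction, every $\mathcal L^+$ concept over $\Sigma$ of size at most $k$ is then equivalent to an atom of no greater quantifier depth. If $O=\{\exists\}$, every concept over $\Sigma$ of size at most $k$ is an atom. In both cases, testing all atoms solves the problem exactly.

The remaining case is $O=\{\exists,\sqcup\}$. Since $\exists r$ distributes over $\sqcup$, a fitting of size at most $k$ is equivalent to a disjunction of atoms, all false on $N$. With one positive example, one of these atoms already fits. In general, the disjunction of *all* atoms that are false on $N$ fits. It can be written in size $\mathcal O(k)$ as
$$E_0\sqcup\exists r.(E_1\sqcup\exists r.(\cdots\sqcup\exists r.E_{k-1})),$$
where $E_i$ is the disjunction of those $B$ for which $(\exists r.)^iB$ is false on $N$. ∎

*Proof of Lemma 2.* We use the theorem of Feige and Kilian as derandomized by Zuckerman [9, 19]: for every $\eta>0$, it is NP-hard to distinguish $m$-vertex graphs with chromatic number $\chi\le m^\eta$ from those with $\chi\ge m^{1-\eta}$.

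Take $\eta=1/(2d)$. Ignoring finitely many graphs, assume $m\ge4^{d(d+1)}$. Let $c$ be the least power of two with $c^d\ge m$, and add isolated vertices to reach $c^d$ vertices. Then $m^\eta\le\sqrt c$, $m>(c/2)^d$, and $\sqrt c\ge2^{d+1}$.

In the first case, $\chi\le c$. In the second, $\chi\ge(c/2)^d/\sqrt c\ge2c^{d-1}$. Remove independent sets of size $c$ as long as possible, and let $U$ be the remaining vertices. There are at most $c^{d-1}$ removals, so $\chi\le c^{d-1}+|U|$ and hence $|U|\ge c^{d-1}$. ∎

*Proof of Lemma 3.* Exact Cover asks whether a subfamily of given sets $S_1,\dots,S_m$ partitions a given universe. Adding empty sets if needed, assume the universe is $\{0,\dots,m'-1\}$ with $1\le m'\le m$. Choose a prime $q$ with $(2dm)^d\le q\le2(2dm)^d$. In $\mathbb F_q[X]$, put
$$v_i=\sum_{j\in S_i}X^j,\qquad v=\sum_{j<m'}X^j .$$
Since $q>m$, an exact cover exists if and only if $v=\sum_ix_iv_i$ for some $x\in\{0,1\}^m$.

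Let $\Gamma=\mathbb F_q^d$. The *window* of a polynomial $f$ at $\beta\in\mathbb F_q=\{0,\dots,q-1\}$ is the letter
$$f[\beta]=(f(\beta),f(\beta+1),\dots,f(\beta+d-1)).$$
Let $\mathbb F$ be the extension of $\mathbb F_q$ with $q^{2d+3}$ elements. For fixed $d$, it can be constructed in polynomial time by exhaustive search.

The states are $p_0$ and all tuples $(i,j,\alpha,y,\beta,\tau)$ with $1\le i\le m+1$, $0\le j\le q$, $\alpha,y\in\mathbb F$, $\beta\in\mathbb F_q$, and $\tau\in\Gamma$. As $(m+1)(q+1)<q^2$, there are at most $q^{5d+9}$ states. A tuple *matches* $f$ if $f(\alpha)=y$ and $f[\beta]=\tau$. Writing $p=(i,j,\alpha,y,\beta,\tau)$, we define $\delta$ exactly in these cases:

- $\delta(p_0,\sigma)=\{(1,0,\alpha,v(\alpha),0,v[0])\mid\alpha\in\mathbb F\}$ for all $\sigma$.
- If $i\le m$ and $j<q$, then $\delta(p,\sigma)$ consists of the *keeping* successor $(i,j+1,\alpha,y,\beta,\tau)$ and the *overwriting* successor $(i,j+1,\alpha,y,j,\sigma)$.
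- If $i\le m$, $j=q$, and $\sigma=(x,\dots,x)$ with $x\in\{0,1\}$, then $\delta(p,\sigma)=\{(i+1,0,\alpha,y-xv_i(\alpha),\beta,\tau-xv_i[\beta])\}$.
- If $i=m+1$ and $p$ matches the zero polynomial, then $\delta(p,\sigma)=\emptyset$ for all $\sigma$.

Suppose $v=\sum_ix_iv_i$, and let $f_i=\sum_{i'\ge i}x_{i'}v_{i'}$. Consider the word that consists of an arbitrary letter, then the blocks
$$f_i[0]\ \cdots\ f_i[q-1]\ (x_i,\dots,x_i)\qquad\text{for }i=1,\dots,m,$$
and a final arbitrary letter. Every state with first component $i$ that is reached on this word matches $f_i$. Since $f_{m+1}=0$, no undefined transition occurs and the last step has no successors. The word therefore refutes $p_0$, and its length is $m(q+1)+2\le q^2$.

Now suppose there is no exact cover, and let $\Lambda\subseteq\Gamma$ with $|\Lambda|<q^{d-1}$. Call $f\in\mathbb F_q[X]$ *good* if its degree is less than $m$ and all its windows lie in $\Lambda$. The following claim is the list-recovery argument for folded Reed–Solomon codes [13, 14], with additive shifts.

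**Claim.** *There are fewer than $q^d$ good polynomials.*

*Proof of the claim.* Let $\kappa=\lfloor q/(dm)\rfloor$. Then $\kappa\ge q/(2dm)\ge q^{1-1/d}$, so $\kappa^d>|\Lambda|$. By linear algebra, some nonzero $\Phi\in\mathbb F_q[Y_1,\dots,Y_d]$, of degree less than $\kappa$ in each variable, vanishes on $\Lambda$. For good $f$, the polynomial $\Phi(f(X),\dots,f(X+d-1))$ has degree less than $d\kappa m\le q$ and vanishes on $\mathbb F_q$. It is therefore zero.

The Artin–Schreier polynomial $X^q-X-1$ is irreducible over $\mathbb F_q$. Let $\xi$ be a root of it. Then $\xi^{q^j}=\xi+j$, and so $f(\xi+j)=f(\xi)^{q^j}$. Hence $f(\xi)$ is a root of $\Phi(Y,Y^q,\dots,Y^{q^{d-1}})$. Since $\kappa\le q$, distinct monomials of $\Phi$ give distinct powers of $Y$, all below $q^d$. This univariate polynomial is thus nonzero and has fewer than $q^d$ roots. Finally, $f(\xi)$ determines $f$, because $\deg f<q$. ⊣

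Put $G_{m+1}=\{0\}$. For $i=m,\dots,1$, let $H_i=G_{i+1}\cup(G_{i+1}+v_i)$, and let $G_i$ be the set of good members of $H_i$. The members of $H_1$ are subset sums of the $v_i$, so $v\notin H_1$.

By the claim, $H=\{v\}\cup\bigcup_iH_i$ has at most $1+2mq^d\le q^{d+1}$ members. Two distinct members agree at fewer than $q$ points. As $|\mathbb F|=q^{2d+3}$, we can fix $\alpha\in\mathbb F$ such that evaluation at $\alpha$ is injective on $H$.

Let $S$ consist of $p_0$ and those states $p=(i,j,\alpha,y,\beta,\tau)$, with this $\alpha$, for which

- $i=m+1$ and $p$ does not match $0$; or
- $i\le m$, and every $f\in H_i$ that $p$ matches has a window $f[j']\notin\Lambda$ with $j\le j'<q$.

We check that $S$ is $\Lambda$-closed. Let $p\in S$ and $\sigma\in\Lambda$ with $\delta(p,\sigma)$ defined. This excludes $i=m+1$, and three cases remain.

- If $p=p_0$, the successor with our $\alpha$ matches no member of $H_1$, by injectivity and $v\notin H_1$. So it lies in $S$.
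- If $j<q$, at most one $f\in H_i$ has $f(\alpha)=y$. If this $f$ exists and $f[j]\notin\Lambda$, then $f[j]\neq\sigma$. The overwriting successor then matches no member of $H_i$ and lies in $S$. Otherwise the keeping successor lies in $S$, since any window required for $p\in S$ has $j'>j$.
- If $j=q$, then $p$ matches no member of $H_i$. By linearity, its successor matches no member of $G_{i+1}$. For $i=m$, this says that it does not match $0$. For $i<m$, every member of $H_{i+1}$ that it matches has a window outside $\Lambda$. In both cases it lies in $S$.

Thus the automaton is $q^{d-1}$-robust. ∎

*Proof of Lemma 4.* The construction is an automaton version of the usual self-composition of monotone formulas; compare [2]. The letters of $\mathcal A'$ are the nonempty words over $\Gamma$ of length at most $d$, which we write in square brackets. The states are the pairs $(w,p)$ with $w\in\Gamma^{<d}$ and $p\in Q$, and the initial state is $(\lambda,p_0)$. We define $\delta'$ exactly in these cases:

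- If $\delta(p,\sigma)$ is defined, then $\delta'((w,p),[w\sigma])$ consists of all $(w,p')$ with $p'\in\delta(p,\sigma)$, together with $(w\sigma,p_0)$ if $|w\sigma|<d$.
- If $w'$ extends $w$ by at least two symbols, then $\delta'((w,p),[w'])=\{(w,p)\}$.

There are at most $2|\Gamma|^d$ letters. Each has defined transitions from at most $d|Q|$ states, with at most $|Q|+1$ successors each. This gives the size bound.

Suppose $\sigma_1\cdots\sigma_k$ refutes $p_0$. Let $\omega_w$ be empty for $|w|=d$, and otherwise let
$$\omega_w=[w\sigma_1]\,\omega_{w\sigma_1}\ \cdots\ [w\sigma_k]\,\omega_{w\sigma_k}.$$
We show by downward induction on $|w|<d$, and then on $j$, that if $\sigma_j\cdots\sigma_k$ refutes $p$, then the suffix of $\omega_w$ that starts with its $j$th block refutes $(w,p)$.

The transition on $[w\sigma_j]$ is defined. The successor $(w\sigma_j,p_0)$, if present, is refuted by $\omega_{w\sigma_j}$ and hence by the whole remaining word. For a successor $(w,p')$, the word $\sigma_{j+1}\cdots\sigma_k$ refutes $p'$, so $j<k$. This successor loops during $\omega_{w\sigma_j}$ and is then refuted by the later blocks. This completes the induction. Thus $\omega_\lambda$ refutes the initial state, and its length is $k+\dots+k^d\le dk^d$.

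Now let $\mathcal A$ be $K$-robust, and let $\Lambda'$ be a set of fewer than $K^d$ letters of $\mathcal A'$. Call a word $w$ of length $d$ *heavy* if $[w]\in\Lambda'$. Call a shorter word $w$ heavy if $\Lambda_w=\{\sigma\mid w\sigma\text{ is heavy}\}$ has at least $K$ members. The empty word is not heavy, since otherwise $|\Lambda'|\ge K^d$.

For each non-heavy $w\in\Gamma^{<d}$, choose a $\Lambda_w$-closed set $S_w\ni p_0$. Let $S'$ be the union of the sets $\{w\}\times S_w$. It contains the initial state, and loops stay in it.

Consider a defined transition from $(w,p)\in S'$ on $[w\sigma]\in\Lambda'$. If $w\sigma$ is heavy, then $\sigma\in\Lambda_w$, and some successor $(w,p')$ lies in $S'$. If it is not heavy, then $|w\sigma|<d$ because $[w\sigma]\in\Lambda'$, and the successor $(w\sigma,p_0)$ lies in $S'$. So $S'$ is $\Lambda'$-closed. ∎

## B Proofs for Section 4

*Proof of Proposition 3.* Maintain a partition of $\Delta^{\mathcal I}$ and, for each block $B$, a concept $C_B$ with extension $B$. Start with one block and $\top$. A *splitter* is a concept name or a concept $\exists r.C_{B'}$ for a current block $B'$. While some splitter $E$ holds on a nonempty proper part of a block $B$, replace $B$ by the blocks defined by $C_B\sqcap E$ and $C_B\sqcap\neg E$. There are at most $n-1$ splits, and each adds at most four subconcepts.

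At termination, induction shows that the extension of every $\mathcal{ALC}$ concept is a union of blocks. If a fitting exists, no block meets both $P$ and $N$. The disjunction of the $C_B$ over the blocks that meet $P$ then fits, and its dag-size is at most $1+4(n-1)+(n-1)\le5n$. ∎

*Proof of Theorem 2.* For Point 1, the interpretation in the proof of Proposition 1 is acyclic. Unravel it from $a_\lambda^+$ and from $a_\lambda^-$ into two finite trees. This preserves the truth of $\mathcal{ALCQ}$ concepts at the roots, so Claim 1 still holds, and so does Claim 2 for $\mathcal{ALCQ}$.

Each root has $4^h=c^{2d^2}$ paths to the elements $a_x^\pm$ with $x\in V^d$. Each of these has $c^d$ successors, and each $p_t^\pm$ has at most $\ell^d=c^{d^2+d}$ successors. A filter, with its copies of the path from $z$, contributes $\mathcal O(\ell^2)$ elements. The trees therefore have $n$ elements with $c^{2d^2}\le n\le c^{3d^2+\mathcal O(d)}$. The two claims give size at most $n^{\mathcal O(1/d)}$ and dag-size at least $n^{1/3-\mathcal O(1/d)}$, respectively.

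For Point 2, use filters of type 1 in the same construction, and omit Steps 1 and 5. Take $P=\{a_x^+\mid x\in V^d\}$ and $N=\{a_x^-\mid x\in V^d\}$. The bounds on $n$ are unchanged. In case (a), the concept $D_3$, with $\top$ in place of $\forall r.\bot$, lies in $\mathcal L(\{\exists\})$ and fits. In case (b), the proof of Claim 2 gives, for each concept of dag-size below $c^{d^2-3d}$, some $x$ such that the concept does not distinguish $a_x^+$ from $a_x^-$. ∎
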